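# A Phase Transition for Minimizers of Batch-Focused Sharpness-Aware Objectives in Sparse Bilinear Recommendation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Batch-focused sharpness-aware minimization perturbs a recommender so as to maximize the batch loss minus τ times the training loss. We study when minimizers of the resulting mixed objective generalize. The model is bilinear, with squared loss, bounded scores, and embeddings wider, by a polylogarithmic factor, than memorization requires. It is trained on N uniformly sampled entries of a bounded n × n matrix of fixed rank, where n·polylog n ≪ N = O(n^{3/2}). We find a phase transition at τ = 1. For τ < 1, which includes ordinary sharpness-aware minimization, and evenly spread item features of effective dimension d, the critical batch size is min{Nd/n, √(Nd)} up to logarithms. With clean ratings, every near-minimizer generalizes below it, and every near-minimizer is asymptotically no better than predicting zero above it. When d is bounded, τ = 1 has the same threshold among batch sizes up to N/2. For every fixed τ > 1, the critical batch size jumps to N up to logarithms, whatever the features. Over a wide range of batch sizes, the error is then minimax optimal up to logarithms, even under bounded adversarial rating noise. The main tool is a local-to-global theorem for embeddings on a sparse random graph. It also bounds the test error by the rank of the Hessian, with no dependence on width or parameter norm. The results concern the objective with exact inner maximization, not training dynamics.**

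***Index Terms*—Sharpness-aware minimization, multimodal recommendation, generalization, matrix completion.**

## I. Introduction

A recommender observes only a few ratings per user, so a model with wide embeddings can store its training set without learning any preferences. *Sharpness-Aware Minimization* (SAM) [1] tries to prevent such overfitting by favoring flat minima. Its benefit is known to fade as the perturbation is computed on larger batches [1], [2].

Xu et al. [3] argue that recommendation is an especially hard case. In their account, sparsity makes the global loss landscape a poor guide, and multimodal features aggravate the problem. Their method, BSAM, builds on Friendly SAM (FSAM) [4] and subtracts a multiple of the training loss inside the inner maximization. Its variant BSAM+ mixes in the unperturbed loss. Their theorems concern optimization, while the claims about generalization and robustness rest on experiments. This leaves open when sharpness misleads a recommender, and whether subtracting the training loss can repair it.

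In this paper, we address both questions for near-minimizers of the BSAM+ objective with a constant subtraction weight τ. We use a wide bilinear model with bounded scores, the squared loss, and a sparse uniform sample of N entries of a bounded low-rank n × n matrix. Table I shows the outcome. With content features of fixed dimension, subtracting the training loss exactly once leaves the order of the critical batch size unchanged. Subtracting slightly more multiplies it by n.

TABLE I
CRITICAL BATCH SIZE AT FIXED RANK, UP TO LOGARITHMS

| Weight | Item IDs only | IDs and unit-norm content features of fixed dimension |
|---|---|---|
| 0 ≤ τ < 1 (includes SAM) | √(nN) | N/n |
| τ = 1 (batches up to N/2) | at least √(nN) | N/n |
| τ > 1 | N | N |

Within this model, we make three contributions.

1. We locate the batch size at which objectives with τ < 1 switch from learning to memorizing, assuming evenly spread features. We do the same for τ = 1 when the features have low effective dimension (Theorem 1).
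2. We prove that τ > 1 removes this obstruction and tolerates adversarial rating noise (Theorem 2).
3. We bound the test error by the curvature that a batch has *in excess of* the training set, for any width and any parameter norm (Theorem 3).

## II. Preliminary

### A. Multimodal Recommendation Task

There are $n$ users and $n$ items. The preference matrix $M\in[-1,1]^{n\times n}$ has rank at most $r$, where $r\ge1$. No incoherence is assumed. Each pair $(i,j)$ enters the training set $S$ independently with probability $p=D/n$, and $N=|S|$. Thus $D\approx N/n$ is the number of ratings per user. Put $\ell=\log n$. Throughout, $n$ is sufficiently large and
$$C_0\ell\le D\le\sqrt n$$
for a large absolute constant $C_0$. We write $S_i$ for the set of items rated by user $i$.

Item $j$ has a content vector $z_j\in\mathbb R^q$ with $\|z_j\|\le1$, fixed before sampling. It may, for instance, concatenate visual and textual features. Let $x_j=(\mathbf e_j,z_j)$, where $\mathbf e_j$ is the one-hot ID. The parameters are $\Theta=(U,Q)$, where $U\in\mathbb R^{n\times h}$ has rows $u_i$ and $Q\in\mathbb R^{h\times(n+q)}$. The scores are
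$$X_{ij}=\langle u_i,v_j\rangle,\qquad v_j=Qx_j. \tag{1}$$
An item embedding is therefore a free ID embedding plus a learned projection of its content. We assume $h\ge r+200D\ell$ and put $\bar h=\min\{h-r,n\}$. We call $\Theta$ *feasible* if $|X_{ij}|\le2$ for all $i,j$.

### B. Loss Function

Let $Y_e$ be the observed rating of $e=(i,j)\in S$. For $1\le B\le N$, a batch $\mathcal B$ contains each element of $S$ independently with probability $\pi=B/N$. Define
$$\mathcal L_S=\frac1N\sum_{e\in S}(X_e-Y_e)^2,\qquad \mathcal L_{\mathcal B}=\frac1B\sum_{e\in\mathcal B}(X_e-Y_e)^2 .$$
We study
$$\mathcal J(\Theta)=\kappa\,\mathbb E_{\mathcal B}\,\mathcal L_{\mathcal B}(\Theta+\hat\epsilon)+(1-\kappa)\mathcal L_S(\Theta), \tag{2}$$
$$\hat\epsilon\in\arg\max_{\|\epsilon\|_2\le\rho}\Delta(\epsilon),\qquad \Delta(\epsilon)=\mathcal L_{\mathcal B}(\Theta+\epsilon)-\tau\mathcal L_S(\Theta+\epsilon).$$
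Ties are broken arbitrarily, and perturbed points need not be feasible.

This is the objective behind [3, (12)–(13)], with their data-dependent weight replaced by a constant $\tau\ge0$. We take $\kappa\in(0,1)$, and also allow $\kappa=1$ when $\tau<1$. The choice $\tau=0$, $\kappa=1$ is mini-batch SAM. The inner problem is that of FSAM, where $\tau=1$ cancels the full gradient in expectation [4].

The radius may be any number with $0<\rho^2\le\min\{1,B/D\}$. A *near-minimizer* is a feasible $\hat\Theta$ with
$$\mathcal J(\hat\Theta)\le2\inf_{\text{feasible}}\mathcal J+\rho^2/B .$$
Near-minimizers always exist, and they include every exact minimizer.

### C. Robustness and Generalization Capability

We model inherent noise by requiring only $|Y_e-M_e|\le\sigma\le1$. The noise may be chosen adversarially after $S$ is drawn. The test error and the error of the zero predictor are
$$\mathcal R(\Theta)=n^{-2}\|X-M\|_F^2,\qquad \mathcal R_0=n^{-2}\|M\|_F^2 .$$

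### D. Conventions

The notations $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C\ell^c\,b$. Here $c$ is absolute, and $C$ depends only on $\tau$, $\kappa$, and the constant $c_0$ of Assumption 1. For matrices, $\|\cdot\|$ is the operator norm and $\lambda_+=\max\{\lambda_{\max},0\}$. We also use
$$\psi_B(x)=x+(x/B^2)^{1/3}.$$
This function tends to zero with $x$, uniformly in $B$, and is at most $2x$ when $B\ge1/x$.

All theorems hold on a single event for $S$ of probability at least $1-1/n$, simultaneously for all admissible $M,Y,h,B,\rho$. The proofs are in the Appendix.

## III. Existing Sharpness-Aware Objectives

Define the *effective dimension* of the item features and the associated batch size by
$$d=\Big\|\frac1n\sum_jx_jx_j^\top\Big\|^{-1},\qquad B_*=\min\{Dd,\sqrt{Nd}\}.$$
If $Z$ has rows $z_j$, then $d=n/(1+\|Z\|^2)\in[1/2,n]$. Our lower bounds use one further condition.

*Assumption 1. (Evenly spread features):* There is a random unit vector $w$ such that $\mathbb E|\langle w,x_j\rangle|\ge c_0/\sqrt d$ for every item $j$, where $c_0>0$ is a constant.

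The condition holds in three basic cases.

- Without content, $d=n$. Take $w$ constant on the ID coordinates.
- For unit-norm content of fixed dimension $q$, we have $d\le q$. Take $w$ to be a random content coordinate vector.
- If content vectors of any dimension share a direction, so that $\langle w,z_j\rangle\ge c>0$ for all $j$, then $d\le c^{-2}$ and this $w$ works.

**Theorem 1:** Let $0\le\tau\le1$ and $\sigma=0$. Every near-minimizer has training loss $\mathcal L_S(\hat\Theta)\lesssim D^{-1/2}$ and satisfies the following.

(a) If $B\le B_*$, then
$$\mathcal R(\hat\Theta)\lesssim\psi_B\Big(\frac rD+\frac{rB}{B_*}\Big).$$

(b) If $\tau<1$, $B\ge B_*$, and Assumption 1 holds, then
$$\mathcal R(\hat\Theta)\ge\mathcal R_0-\tilde O\Bigg(\sqrt{r\Big(\frac{B_*}B+\frac D{\bar h}\Big)}\Bigg).$$

(c) If $\tau=1$, $B\le N/2$, and Assumption 1 holds, then
$$\mathcal R(\hat\Theta)\ge\mathcal R_0-\tilde O\Bigg(\sqrt{r\Big(\frac{Dd}B+\frac D{\bar h}+\frac1D\Big)}\Bigg).$$

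Suppose that $r$ is fixed and that $D$ and $\bar h/D$ exceed a sufficiently high power of $\log n$. Then (a) and (b) match up to logarithms. So do (a) and (c) when $d\le n/D$. This establishes two limitations of the kind anticipated in [3].

*L1: Flatness selects memorization at large batch sizes.* Above the threshold, every near-minimizer fits the ratings, yet none improves appreciably on the zero predictor.

*L2: Content features lower the threshold.* Adding unit-norm content of fixed dimension moves $B_*$ from order $\sqrt{nN}$ to order $N/n$.

The cause is that parameters shared by many ratings accumulate curvature. In units of $\rho^2/B$, a balanced factorization of $M$ costs about $\sqrt{(1+B/n)(1+B/d)}$. A sufficiently wide lookup table costs about $\sqrt D$. The two costs cross at $B_*$.

## IV. Over-Subtraction

### A. Generalization and Robustness for τ > 1

**Theorem 2:** Let $\tau>1$ and $\kappa\in(0,1)$. For arbitrary content features and any $\sigma\in[0,1]$, every near-minimizer satisfies
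$$\mathcal R(\hat\Theta)\lesssim\frac BN+\psi_B\Big(\sigma^2+\frac rD\Big).$$
In particular, if $B\ge D$, then
$$\mathcal R(\hat\Theta)\lesssim\sigma^2+\frac{B+rn}N. \tag{3}$$
Conversely, if $B>N/\tau$ and $\sigma=0$, some exact minimizer has $\mathcal R\ge\mathcal R_0-\tilde O(\sqrt{D/\bar h})$.

### B. Analysis

Over-subtraction cancels the curvature that a batch shares with the training set. The penalty can then be tiny for models with large norm and large sharpness, so a different complexity measure is needed.

For vectors $(g_e)_{e\in S}$, define
$$H_S=\frac1N\sum_{e\in S}g_eg_e^\top,\qquad H_{\mathcal B}=\frac1B\sum_{e\in\mathcal B}g_eg_e^\top,\qquad \Phi_\tau[g]=B\,\mathbb E\,\lambda_+(H_{\mathcal B}-\tau H_S).$$
The gradients of $X_{ij}$ with respect to $U$ and $Q$ are $g^U_{ij}=\mathbf e_i\otimes v_j$ and $g^Q_{ij}=u_i\otimes x_j$. The corresponding matrices $H^U$ and $H^Q$ are one half of the diagonal blocks of the loss Hessian. We call
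$$\gamma_\tau(\Theta)=\max\{\Phi_\tau[g^U],\Phi_\tau[g^Q]\}$$
the *excess sharpness*.

**Theorem 3:** For every $\tau\ge0$ and every feasible $\Theta$, of any width,
$$\mathcal R(\Theta)\lesssim\mathcal L_S(\Theta)+\sigma^2+\frac{B+rn}N+\psi_B\Big(\frac{\gamma_\tau(\Theta)^2}D\Big), \tag{4}$$
and
$$\mathcal R(\Theta)\lesssim\mathcal L_S(\Theta)+\sigma^2+\frac{\operatorname{rank}\nabla_U^2\mathcal L_S(\Theta)+rn}N. \tag{5}$$

The proof has two steps. Small excess sharpness forces the items rated by a typical user to lie near a subspace of dimension about $B/n$, which may depend on the user. On a random interaction graph, one of these local subspaces must then be close to almost all items.

Theorems 1–3 lead to the following observations.

- **The rate is optimal.** For $r\le D\le B\le rn$, no estimator improves on (3) by more than logarithms. Take $r$ blocks of $\lfloor n/D\rfloor$ items, and let each user rate each block by an independent sign. A constant fraction of the signs is never observed, which forces error of order $r/D$. The matrices $\pm\sigma\mathbf 1\mathbf 1^\top$ with $Y=0$ force error $\sigma^2$.
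- **The separation is large.** Take fixed rank, clean ratings, unit-norm content of fixed dimension, $D=n^{0.4}$, $h\approx n^{0.6}$, and $B=n^{0.8}$. Every fixed $\tau\le1$ gives error at least $\mathcal R_0-\tilde O(n^{-0.1})$. Every fixed $\tau>1$ gives error $\tilde O(n^{-0.4})$.
- **The rank bound does not depend on the encoder.** The vectors $v_j$ in (5) are arbitrary, so they may come from a multimodal network of any size.

## V. Related Work

### A. Generalization in Recommendation

Srebro, Alon, and Jaakkola [5] bound the error of low-rank predictors by counting sign patterns with Warren's theorem [6]. Srebro and Shraibman [7] treat the max-norm. Property (G4) and Lemma 3 below are adaptations of these ideas. Our new step is to derive a low-rank-plus-small decomposition from curvature on a sparse sample.

Ding et al. [8] prove that minimizing a scaled Hessian trace gives exact recovery in matrix sensing and approximate recovery in matrix completion. Later work studies deep factorizations [9] and label-noise dynamics [10] for matrix sensing. The trace corresponds to batches of size one [11], so these results do not describe the dependence on $B$ or $\tau$. Analyses of sharpness-aware recommenders [12], [13] give PAC-Bayes upper bounds, without identifying when minimizers succeed or fail.

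Effective ranks of the Hessian have been proposed as measures of generalization [14], [15]. We know of no earlier bound like (5) that is uniform over factorizations of all widths and norms.

### B. Sharpness-Aware Minimization

The effect of the perturbation batch size was reported in [1]. It has been studied through diagonal networks [2], limiting regularizers [11], stochastic differential equations [16], and linear stability [17]. Wen, Li, and Ma [18] show that flattest neural networks can memorize. To our knowledge, matching test-error thresholds for recommendation and the transition in $\tau$ are new.

The subtractive inner problem is due to [4], and the mixed loss to [3], [19]. The effect of $\tau>1$ resembles that of the negative quadratic term in offset Rademacher complexity [20]. Our proofs also borrow ridge leverage scores [21] and the signed hashing of CountSketch [22].

## VI. Conclusion

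For a wide bilinear recommender with bounded scores and sparse uniform observations, subtracting the training loss can turn a memorizing objective into a near-optimal one. With content features of fixed dimension, this happens exactly when the constant weight exceeds one.

Several questions remain open. We have not treated ranking losses, nonuniform sampling, or the first-order updates and adaptive weight used in [3]. We also leave open the threshold at $\tau=1$ when $d\gg n/D$.

## Appendix

### A. Standard Tools and the Sampling Event

We use the following published facts.

**(F1)** [23] For a fixed symmetric $K$ and independent symmetric $Z_k$,
$$\mathbb E\operatorname{tr}\exp\Big(K+\sum_k Z_k\Big)\le\operatorname{tr}\exp\Big(K+\sum_k\log\mathbb E\exp Z_k\Big).$$

**(F2)** [23] Let $Z_k$ be independent matrices with dimensions at most $n^2$ and $\|Z_k\|\le\Lambda$. Each of the following holds with probability at least $1-n^{-20}$.

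- If the $Z_k$ are centered, then $\|\sum Z_k\|\le C(\sqrt{\nu\ell}+\Lambda\ell)$, where $\nu=\max\{\|\sum\mathbb EZ_kZ_k^\top\|,\|\sum\mathbb EZ_k^\top Z_k\|\}$.
- If they are positive semidefinite, then $\|\sum Z_k\|\le C(\|\sum\mathbb EZ_k\|+\Lambda\ell)$.

**(F3)** [5], [6] Real $n\times n$ matrices of rank at most $k$ have at most $\exp(Cnk\ell)$ sign patterns.

**(F4)** [24] We can write $M_{ij}=\langle u_i^*,v_j^*\rangle$ with $u_i^*,v_j^*\in\mathbb R^r$ and $\|u_i^*\|^2,\|v_j^*\|^2\le\sqrt r$. By Grothendieck's inequality, every matrix $X$ then satisfies
$$\langle X,M\rangle\le2\sqrt r\max_{y,y'\in[-1,1]^n}y^\top Xy' .$$

**(F5)** [25] If $\|a_i\|^2,\|b_j\|^2\le\Lambda$ for $i,j\le n$, then $(\langle a_i,b_j\rangle)$ is entrywise within $s$ of a matrix of rank at most $C\ell(1+\Lambda^2/s^2)$.

Let $A$ be the indicator matrix of $S$, and let $\Omega_i=\sum_{j\in S_i}x_jx_j^\top$.

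**Lemma 1:** With probability at least $1-1/n$, the following hold.

- (G1) Every user and item has between $D/2$ and $2D$ ratings. Hence $nD/2\le N\le2nD$.
- (G2) $\|A-p\mathbf 1\mathbf 1^\top\|^2\lesssim D$.
- (G3) $\max_i\|\Omega_i\|\lesssim1+D/d$.
- (G4) For every $k\ge1$ and every matrix $F$ of rank at most $k$, the set $\mathcal E=\{(i,j):F_{ij}>0\}$ satisfies $|\mathcal E|/n^2\lesssim|\mathcal E\cap S|/N+k/D$.

*Proof:* Chernoff's bound gives (G1), and (F2) gives (G2) and (G3). For a fixed set $\mathcal E$, the probability that $|\mathcal E\cap S|<p|\mathcal E|/2$ is at most $\exp(-p|\mathcal E|/8)$. By (F3) and a union bound, with probability at least $1-n^{-2}$ this happens for no $k$ and no pattern with $p|\mathcal E|\ge C'nk\ell$. All remaining patterns have $|\mathcal E|/n^2\le C'k\ell/D$. ∎

From now on, $S$ is fixed and satisfies (G1)–(G4).

### B. Proof of Theorem 3

**Lemma 2 (Local to global):** Let $v_1,\dots,v_n\in\mathbb R^h$, and let $W_1,\dots,W_n$ be subspaces with $\sum_i\dim W_i\le K$. Let $\eta\ge0$, and suppose that $\operatorname{dist}(v_j,W_i)\le\eta$ for all but at most $\beta N$ pairs $(i,j)\in S$. Then there is a subspace $W$ with $\dim W\le2K/n$ such that
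$$\frac1n\,\#\{j:\operatorname{dist}(v_j,W)>\eta\sqrt{2\ell}\}\lesssim\beta+\frac{K+n}N .$$
The same holds with users and items exchanged.

*Proof:* Let $k=\lfloor2K/n\rfloor$ and $I=\{i:\dim W_i\le k\}$, so $|I|\ge n/2$. Let $\Gamma$ be a $(k+1)\times h$ standard Gaussian matrix. For $i\in I$, choose a unit vector $a_i\perp\Gamma W_i$ as a measurable function of the restriction of $\Gamma$ to $W_i$. Set $F_{ij}=\langle a_i,\Gamma v_j\rangle$ for $i\in I$, and $F_{ij}=0$ otherwise. Then $F$ has rank at most $k+1$.

The restrictions of $\Gamma$ to $W_i$ and $W_i^\perp$ are independent. Hence, for $i\in I$,
$$F_{ij}\sim\mathcal N\big(0,\operatorname{dist}(v_j,W_i)^2\big).$$
Put $\eta'=\eta\sqrt{2\ell}$. The event $F_{ij}>\eta'$ has probability at least $1/7$ if the distance exceeds $\eta'$. It has probability at most $1/n$ if the distance is at most $\eta$.

Apply (G4) to $F-\eta'\mathbf 1\mathbf 1^\top$ for each value of $\Gamma$, and take expectations. This gives
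$$n^{-2}\,\#\{(i,j):i\in I,\ \operatorname{dist}(v_j,W_i)>\eta'\}\lesssim\beta+\frac1n+\frac{k+2}D\lesssim\beta+\frac{K+n}N .$$
Take $W=W_i$ for the user $i\in I$ with the fewest such items. The transposed argument is identical. ∎

**Lemma 3:** Let $\Theta$ be feasible, and let $I,J\subseteq[n]$ each omit at most $\alpha n$ indices. Suppose that $X_{ij}=F_{ij}+\langle a_i,b_j\rangle$ on $I\times J$, where $\operatorname{rank}F\le k$ and $\|a_i\|^2,\|b_j\|^2\le\Lambda$. Then
$$\mathcal R\lesssim\mathcal L_S+\sigma^2+\alpha+(k+r+\Lambda^2)/D .$$

*Proof:* Fix $s\in[1/n,1]$. By (F5), there is a matrix $F^s$ of rank $\lesssim k+r+\Lambda^2/s^2$ that vanishes outside $I\times J$ and is within $s$ of $X-M$ on $I\times J$. Applying (G4) to $\pm F^s-2s\mathbf 1\mathbf 1^\top$ yields
$$\frac{\#\{(i,j):|X_{ij}-M_{ij}|>3s\}}{n^2}\lesssim\alpha+\frac{\#\{e\in S:|X_e-M_e|>s\}}N+\frac{k+r+\Lambda^2/s^2}D .$$
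Feasibility gives $|X_{ij}-M_{ij}|\le3$, and for $|y|\le3$ we have $y^2=\int_0^118s\,\mathbf 1\{|y|>3s\}\,ds$. The range $s<1/n$ contributes at most $9/n^2$. Integrate the displayed bound against $18s$ over $[1/n,1]$, and use $N^{-1}\sum_S(X_e-M_e)^2\le2\mathcal L_S+2\sigma^2$. ∎

*Proof of (5):* Take $W_i=\operatorname{span}\{v_j:j\in S_i\}$. The user Hessian is block diagonal, so its rank is $K=\sum_i\dim W_i$. Apply Lemma 2 with $\eta=\beta=0$, and let $J$ be the set of items with $v_j\in W$. On $[n]\times J$, the matrix $X$ has rank at most $2K/n$. Lemma 3 with $\Lambda=0$ gives (5). ∎

*Proof of (4):* Fix any $\gamma>\gamma_\tau(\Theta)$ and $t\ge2$. For $g=g^U$, put
$$\delta=t\gamma/B,\qquad G=\tau H_S+\delta I .$$
Call $e\in S$ *exceptional* if $g_e^\top G^{-1}g_e>B$.

By Markov's inequality, $H_{\mathcal B}\preceq G$ with probability at least $1-1/t$. Such a batch contains no exceptional sample. If there are $N'$ exceptional samples, it follows that $\exp(-\pi N')\ge1-1/t$. Therefore $N'\le\beta N$, where $\beta=2/(tB)$.

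Next,
$$\operatorname{tr}(\tau H_SG^{-1})=\sum_{e\in S}\frac\tau N\,g_e^\top G^{-1}g_e\le\tau B+\beta N .$$
Indeed, every term is at most $1$, and a nonexceptional term is at most $\tau B/N$.

Let $W_i$ be spanned by the eigenvectors of the $i$th block of $\tau H_S$ with eigenvalue above $\delta$. Each such eigenvalue contributes at least $1/2$ to the trace. Thus
$$\sum_i\dim W_i\le K:=2(\tau B+\beta N).$$
The $i$th block of $G$ preserves $W_i^\perp$ and is at most $2\delta$ there. So a nonexceptional pair satisfies
$$\operatorname{dist}(v_j,W_i)^2\le2\delta B=2t\gamma .$$

By Lemma 2, there is a subspace $W$ of dimension at most $2K/n$ such that $\operatorname{dist}(v_j,W)^2\le4\ell t\gamma$ for all but a fraction $\alpha\lesssim\beta+(B+n)/N$ of the items.

Restricting $g^Q$ to the ID coordinates gives the vectors $u_i\otimes\mathbf e_j$ and cannot increase $\Phi_\tau$. The same argument therefore gives a subspace $W'$ for the users. Let $\Pi$ be the orthogonal projection onto $W+W'$. Then
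$$X_{ij}=\langle\Pi u_i,\Pi v_j\rangle+\langle u_i-\Pi u_i,\;v_j-\Pi v_j\rangle .$$
Lemma 3, with $k\le4K/n$ and $\Lambda=4\ell t\gamma$, gives
$$\mathcal R\lesssim\mathcal L_S+\sigma^2+\frac{B+rn}N+\frac1{tB}+t^2x,\qquad x=\gamma^2/D .$$
For $t=\max\{2,(xB)^{-1/3}\}$, the last two terms are at most $4\psi_B(x)$. Finally, let $\gamma\downarrow\gamma_\tau(\Theta)$. ∎

### C. Estimates for the Objective

**Lemma 4:** Every $\Theta$ satisfies $\mathcal L_S+\rho^2\gamma_\tau/B\lesssim\mathcal J$. If $\tau<1$, then also $\rho^2\gamma_0/B\lesssim\mathcal J$.

*Proof:* If $\epsilon$ changes only $U$ or only $Q$, the scores are affine in $\epsilon$. Hence, exactly,
$$\tfrac12\big(\Delta(\epsilon)+\Delta(-\epsilon)\big)=\Delta(0)+\epsilon^\top(H_{\mathcal B}-\tau H_S)\epsilon .$$
Since $\mathcal L_{\mathcal B}(\Theta+\hat\epsilon)\ge\max\Delta$, we obtain
$$\mathcal J/\kappa\ge\mathbb E\max\Delta\ge(1-\tau)\mathcal L_S+\rho^2\gamma_\tau/B . \tag{6}$$
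This proves the first claim when $\tau<1$. When $\tau\ge1$, combine (6) with $\mathcal L_S\le\mathcal J/(1-\kappa)$.

For the second claim, Jensen's inequality gives $B\|H_S\|\le\Phi_0$. Therefore $\Phi_0\le\Phi_\tau+\tau B\|H_S\|\le\Phi_\tau+\tau\Phi_0$. ∎

**Lemma 5:** If $\|g_e\|^2\le\Lambda$ for all $e$, and $\tau'>1$, then $\Phi_{\tau'}[g]\le C(\tau')\Lambda\log(N+1)$. Consequently, $\Phi_0[g]\lesssim B\|H_S\|+\Lambda$.

*Proof:* Work in the span of the $g_e$ with one extra zero coordinate. The dimension is then at most $N+1$, and $\lambda_{\max}=\lambda_+$. Choose $s>0$ with $\exp(s)-1=\tau's$, and put $Z_e=\mathbf 1\{e\in\mathcal B\}\,s\,g_eg_e^\top/\Lambda$. Then
$$\log\mathbb E\exp Z_e\preceq\mathbb E\exp Z_e-I\preceq\pi\tau's\,g_eg_e^\top/\Lambda .$$
By (F1),
$$\mathbb E\operatorname{tr}\exp\big((sB/\Lambda)(H_{\mathcal B}-\tau'H_S)\big)\le N+1 .$$
Jensen's inequality gives the first claim. Taking $\tau'=2$ gives the second. ∎

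**Lemma 6 (A flat lookup table):** For any $E:S\to[-1,1]$, there is a model of width $\bar h$ with the following properties.

1. $X=E$ on $S$, all $|X_{ij}|\le1$, and $n^{-2}\|X\|_F^2\lesssim D/\bar h$.
2. $\|u_i\|=1$ and $\|v_j\|^2\le4D$.
3. $\Phi_0[g^U]\lesssim D$ and $\Phi_0[g^Q]\lesssim1+B/(d\bar h)$.

*Proof:* Any item embeddings can be realized through the ID columns of $Q$. Let $T=\lceil10\ell\rceil$ and $m=\lfloor\bar h/T\rfloor\ge16D$. In each round $t\le T$, give each user an independent uniform color $c_t(i)\in[m]$ and an independent random sign $s_t(i)$.

Call a pair $(i,j)$, observed or not, *clean* in round $t$ if no rater of $j$ other than $i$ has color $c_t(i)$. Let $n_{ij}$ be its number of clean rounds. Put $\omega^t_{ij}=E_{ij}/\max\{n_{ij},T/2\}$ if $(i,j)$ is observed and clean in round $t$, and put $\omega^t_{ij}=0$ otherwise. In $\mathbb R^{Tm}$, define
$$u_i=T^{-1/2}\sum_ts_t(i)\,\mathbf e_{t,c_t(i)},\qquad v_j=T^{1/2}\sum_{t,i}\omega^t_{ij}\,s_t(i)\,\mathbf e_{t,c_t(i)} .$$
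The nonzero terms of $v_j$ occupy distinct coordinates, and each rater contributes at most $2$ to $\|v_j\|^2$. This proves property 2.

*Scores.* A round fails to be clean with probability at most $1/8$. Hence $\Pr(n_{ij}<T/2)\le2^T8^{-T/2}\le n^{-3}$. With probability at least $1-1/n$, all pairs have $n_{ij}\ge T/2$.

On this event, an observed pair receives $E_{ij}/n_{ij}$ from each clean round and nothing from the others. An unobserved pair receives at most $2/T$ in absolute value from each of at most $T/2$ unclean rounds, and nothing from the others. Thus $X=E$ on $S$ and all $|X_{ij}|\le1$.

For an unobserved pair, $u_i$ and $v_j$ are independent, and $\mathbb Eu_iu_i^\top=I/(Tm)$. So $\mathbb EX_{ij}^2\le8D/\bar h$. Observed pairs contribute at most $2D/n$ to $n^{-2}\|X\|_F^2$. By Markov's inequality, property 1 holds with probability at least $1/2-1/n$.

*User block.* Fix $i$ and condition on the colors. The matrix $V_i$ with columns $(v_j)_{j\in S_i}$ is a sum of fixed matrices $Z_{t,i'}$ multiplied by the independent signs $s_t(i')$. The matrix $\sum ZZ^\top$ is diagonal, with entries at most $8D$. Let $A_{S_i}$ consist of the columns of $A$ indexed by $S_i$. Since $|\omega^t|\le(2/T)A$ entrywise,
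$$\Big\|\sum Z^\top Z\Big\|\le4\|A_{S_i}\|^2\lesssim D+p^2nD\lesssim D,$$
by (G2) and $D^2\le n$. Each $\|Z_{t,i'}\|^2$ obeys the same bound. By (F2), with high probability,
$$N\|H^U_S\|=\max_i\|V_i\|^2\lesssim D .$$

*Item block.* The matrix $NH^Q_S=\sum_iu_iu_i^\top\otimes\Omega_i$ is a sum of independent positive semidefinite terms on a space of dimension at most $n^2$. We have $\|\sum_i\Omega_i\|\le2Dn/d$. By (F2), (G3), and $\bar h\le n$, with high probability,
$$N\|H^Q_S\|\lesssim\frac{nD}{d\bar h}+1+\frac Dd\lesssim\frac N{d\bar h}+1 .$$

Lemma 5 now gives property 3. All of these events hold together with positive probability. ∎

Finally, suppose that $\Theta$ fits every rating exactly, and let $\epsilon=(\epsilon_U,\epsilon_Q)$. The residual of $(i,j)\in S$ at $\Theta+\epsilon$ is exactly
$$\langle g^U_{ij},\epsilon_U\rangle+\langle g^Q_{ij},\epsilon_Q\rangle+\langle g^\times_{ij},\epsilon_U\epsilon_Q\rangle,\qquad g^\times_{ij}=\mathbf e_i\otimes x_j . \tag{7}$$
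Moreover, $\|\epsilon_U\epsilon_Q\|_F\le\rho$, because $\rho\le1$.

### D. Proof of Theorem 2

Put $\Lambda=\sqrt r+2\sigma\sqrt D$. If $\sigma>0$, apply Lemma 6 to $E=(Y-M)/\sigma$. Multiply its user vectors by $(2\sigma\sqrt D)^{1/2}$ and its item vectors by $\sigma(2\sigma\sqrt D)^{-1/2}$, and append them to the vectors of (F4). If $\sigma=0$, use (F4) alone. The resulting model is feasible, fits every rating, and has $\|u_i\|^2,\|v_j\|^2\le\Lambda$.

For this model $\Delta(0)=0$, so $\mathcal L_{\mathcal B}\ge\tau\mathcal L_S$ at $\Theta+\hat\epsilon$. Let $\tau'=(1+\tau)/2$, and form $H_{\mathcal B}$ and $H_S$ from the stacked vectors $(g^U_e,g^Q_e,g^\times_e)$. Their squared norms are at most $3\Lambda+2$. By (7), at $\Theta+\hat\epsilon$,
$$(1-\tau'/\tau)\,\mathcal L_{\mathcal B}\le\mathcal L_{\mathcal B}-\tau'\mathcal L_S\le2\rho^2\lambda_+(H_{\mathcal B}-\tau'H_S).$$
Lemma 5 gives $\inf\mathcal J\lesssim\rho^2\Lambda/B$.

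By Lemma 4, every near-minimizer has $\gamma_\tau\lesssim\Lambda$ and $\mathcal L_S\lesssim\rho^2\Lambda/B\le\Lambda^2/D$. Since $\Lambda^2/D\lesssim\sigma^2+r/D$, the upper bounds follow from (4).

For the converse, take the model of Lemma 6 with $E=M$ on $S$. If $B>N/\tau$, then
$$\Delta(\epsilon)\le(N/B-\tau)\,\mathcal L_S(\Theta+\epsilon)\le0=\Delta(0).$$
Every maximizer therefore has zero training loss, and hence zero batch loss. So $\mathcal J=0$. Property 1 of Lemma 6 gives $\mathcal R\ge\mathcal R_0-2\|X\|_F/n\ge\mathcal R_0-\tilde O(\sqrt{D/\bar h})$. ∎

### E. Proof of Theorem 1

Put
$$\Xi=\frac{(1+B/n)(1+B/d)}D,\qquad \hat\gamma=\frac{B\,\mathcal J(\hat\Theta)}{\rho^2}.$$
By (G1) and $d\le n$, we have $\Xi\le1/D+4B/B_*$ when $B\le B_*$, and $\Xi\ge B/(2B_*)$ when $B\ge B_*$.

*The optimal value.* For a model that fits every rating, (7) gives
$$\mathcal J\le\frac{3\rho^2}B\big(\Phi_0[g^U]+\Phi_0[g^Q]+\Phi_0[g^\times]\big).$$
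Lemma 5 and (G3) give $\Phi_0[g^\times]\lesssim1+B/(nd)$. The rescaling $(U,Q)\mapsto(sU,Q/s)$ preserves the scores and multiplies the first two terms by $s^{-2}$ and $s^2$. Upper bounds on these two terms can therefore be replaced by their geometric mean.

For the factorization (F4), property (G1) gives $\|H^U_S\|\le4\sqrt r/n$ and $\|H^Q_S\|\le4\sqrt r/d$. By Lemma 5, the geometric mean is $\lesssim\sqrt{rD\Xi}$. For the lookup table with $E=M$, it is $\lesssim\sqrt{D+DB/(d\bar h)}$. Both expressions dominate $1+B/(nd)$ up to a constant. For the second, this uses $B/(nd)\le4D$ and $\bar h\le n$. Consequently,
$$\hat\gamma^2\lesssim\min\Big\{rD\Xi,\ D+\frac{DB}{d\bar h}\Big\}. \tag{8}$$
The second bound implies $\hat\gamma^2\lesssim D+B$. By Lemma 4, $\mathcal L_S\lesssim\hat\gamma/\max\{B,D\}\lesssim D^{-1/2}$.

*Part (a).* Lemma 4, (8), and $rD\Xi\ge1$ give $\gamma_\tau^2/D\lesssim r\Xi$ and $\mathcal L_S\lesssim\hat\gamma/D\lesssim r\Xi$. Also $(B+rn)/N\lesssim r\Xi$. Hence (4) gives $\mathcal R\lesssim\psi_B(r\Xi)$.

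*Part (b).* A batch is nonempty with probability at least $1/2$, and a uniformly chosen element of a nonempty batch is uniform in $S$. Therefore
$$\Phi_0[g]\ge\max\{\tfrac12\operatorname{tr}H_S,\ B\|H_S\|\}.$$
Let $V$ have rows $v_j$. By (G1),
$$\operatorname{tr}H^U_S\ge\frac{\|V\|^2}{4n},\quad \|H^U_S\|\ge\frac{\|V\|^2}{4n^2},\quad \operatorname{tr}H^Q_S\ge\frac{\|U\|^2}{4n},\quad \|H^Q_S\|\ge\frac{c_0^2\|U\|^2}{4nd}.$$
The second inequality follows by averaging the $n$ diagonal blocks. For the fourth, test $H^Q_S$ on $a\otimes w$, where $a$ is a top right singular vector of $U$, and average over the vector $w$ of Assumption 1.

Lemma 4 gives $\gamma_0\lesssim\hat\gamma$. With (8), we obtain
$$\frac{\|X\|^2}{n^2}\le\frac{\|U\|^2}n\cdot\frac{\|V\|^2}n\lesssim\frac{\hat\gamma^2}{D\Xi}\lesssim\frac1\Xi+\frac D{\bar h}.$$
The nuclear norm of $M$ is at most $n\sqrt r$. Thus
$$\mathcal R\ge\mathcal R_0-2\langle X,M\rangle/n^2\ge\mathcal R_0-2\sqrt r\,\|X\|/n,$$
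which proves (b).

*Part (c).* At $\tau=1$ the mean curvature cancels, so we use fluctuations of the interaction between $U$ and $Q$. Write $\xi_e=\mathbf 1\{e\in\mathcal B\}-\pi$, where $\pi\le1/2$. Let $f_e(\epsilon)$ be the residual at $\hat\Theta+\epsilon$, so that
$$\Delta(\epsilon)=\frac1B\sum_{e\in S}\xi_ef_e(\epsilon)^2 .$$
Put $\Psi=\max_{\|\epsilon\|\le\rho}\Delta(\epsilon)-\Delta(0)\ge0$. Since $\mathbb E\Delta(0)=0$, (6) gives $\mathbb E\Psi\le\mathcal J/\kappa$.

*Step 1: A crude uniform bound.* Fix $\epsilon$ in the ball and put $b_e=f_e(\epsilon)^2-f_e(0)^2$. The variable $\Delta(\epsilon)-\Delta(0)$ is a sum of independent centered terms. For each $e$,
$$\mathbb E\Psi\ge\tfrac12\mathbb E|\Delta(\epsilon)-\Delta(0)|\ge\frac{|b_e|\,\mathbb E|\xi_e|}{2B}\ge\frac{|b_e|}{2N}.$$
Hence, for every batch and every $\epsilon$ in the ball,
$$|\Delta(\epsilon)-\Delta(0)|\le2N^2\,\mathbb E\Psi . \tag{9}$$

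*Step 2: A batch-dependent perturbation.* Fix unit vectors $a,a_1,\dots,a_n\in\mathbb R^h$, a unit vector $w$, and $|t|\le\rho/2$. Take $\epsilon_Q=t\,aw^\top$ and define
$$f_{ij}=f_{ij}(0)+t\langle a,u_i\rangle\langle w,x_j\rangle,\qquad y_{ij}=\langle a_i,v_j\rangle+t\langle a_i,a\rangle\langle w,x_j\rangle,$$
$$\theta_i=\sum_{j\in S_i}\xi_{ij}\operatorname{sign}(f_{ij}y_{ij}).$$
By (F2), $\|\theta\|\le C\ell\sqrt B$ except with probability $n^{-20}$, where $C\ge1$. Let $\eta=\rho/(2C\ell\sqrt B)$, and let $\epsilon_U$ have rows $\eta\theta_ia_i$. The residuals at $\epsilon^*=(\epsilon_U,\epsilon_Q)$ are $f_{ij}+\eta\theta_iy_{ij}$.

Independence gives $\mathbb E\xi_{ij}\theta_i=\pi(1-\pi)\operatorname{sign}(f_{ij}y_{ij})$. It also gives $\mathbb E\xi_{ij}\theta_i^2\ge0$, because $\mathbb E\xi_{ij}^3=\pi(1-\pi)(1-2\pi)\ge0$. Expanding the squares, we find
$$\mathbb E[\Delta(\epsilon^*)-\Delta(0)]\ge\frac\eta N\sum_{S}|f_{ij}y_{ij}| .$$

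We next bound the left side from above. Outside the exceptional event, $\epsilon^*$ lies in the ball, so the integrand is at most $\Psi$. On the exceptional event, $\|\theta\|\le N$. So $\epsilon_U=s\epsilon_U'$ with $\|\epsilon'_U\|_F=\rho/2$ and $1\le s\le N$. The function $s'\mapsto\Delta(s'\epsilon'_U,\epsilon_Q)-\Delta(0)$ is quadratic and obeys (9) at $s'=-1,0,1$. Its value at $s$ is therefore at most $6N^4\mathbb E\Psi$. Since $6N^4n^{-20}\le1$, the left side is at most $2\mathbb E\Psi$. We conclude that
$$\frac1N\sum_S|f_{ij}y_{ij}|\lesssim\frac{\sqrt B\,\mathcal J}\rho .$$

Now let $t$ be uniform in $[-\rho/2,\rho/2]$. A product of two nonzero affine functions is nonzero. By compactness and scaling, there is an absolute $c>0$ such that
$$\mathbb E_t|(\alpha_0+\alpha_1t)(\beta_0+\beta_1t)|\ge c\rho\,|\alpha_1\beta_0|$$
for all real coefficients. Average over $t$, and then over the vector $w$ of Assumption 1. Finally, choose each $a_i$ to attain
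$$\mu_i=\max_{\|b\|=1}\frac1D\sum_{j\in S_i}|\langle b,v_j\rangle| .$$
This gives, for every unit vector $a$,
$$\frac1n\sum_i\mu_i\,|\langle a,u_i\rangle|\lesssim\hat\gamma\sqrt{d/B}. \tag{10}$$

*Step 3: From (10) to the scores.* Let $I_0$ consist of the $\lceil n/\sqrt D\rceil$ users with the smallest $\mu_i$, and let $\mu=\max_{i\in I_0}\mu_i$. Let $J_0$ consist of the items with fewer than $p|I_0|/2$ raters in $I_0$. By (G2), $|J_0|(p|I_0|/2)^2\lesssim D|I_0|$, so $|J_0|\lesssim n/\sqrt D$.

For every unit vector $b$, counting the ratings made by $I_0$ gives
$$\frac{p|I_0|}2\sum_{j\notin J_0}|\langle b,v_j\rangle|\le|I_0|D\mu .$$
Together with (10), this shows that all $y,y'\in[-1,1]^n$ satisfy
$$\Big\|\sum_{j\notin J_0}y'_jv_j\Big\|\le2n\mu,\qquad \mu\,\Big\|\sum_{i\notin I_0}y_iu_i\Big\|\lesssim n\hat\gamma\sqrt{d/B}.$$
The scores in the omitted rows and columns are bounded by $2$ in absolute value. By (8),
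$$\frac{|y^\top Xy'|}{n^2}\lesssim\hat\gamma\sqrt{\frac dB}+\frac1{\sqrt D}\lesssim\sqrt{\frac{Dd}B+\frac D{\bar h}+\frac1D}.$$
Fact (F4) and $\mathcal R\ge\mathcal R_0-2\langle X,M\rangle/n^2$ prove (c). ∎

## References

[1] P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur, "Sharpness-aware minimization for efficiently improving generalization," in *Proc. ICLR*, 2021.

[2] M. Andriushchenko and N. Flammarion, "Towards understanding sharpness-aware minimization," in *Proc. ICML*, 2022.

[3] J. Xu, Z. Chen, J. Li, S. Yang, W. Wang, X. Hu, R. C.-W. Wong, and E. C. H. Ngai, "Enhancing robustness and generalization capability for multimodal recommender systems via sharpness-aware minimization," *IEEE Trans. Knowl. Data Eng.*, 2025, doi: 10.1109/TKDE.2025.3604242.

[4] T. Li, P. Zhou, Z. He, X. Cheng, and X. Huang, "Friendly sharpness-aware minimization," in *Proc. CVPR*, 2024.

[5] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *Proc. NIPS*, 2004.

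[6] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[7] N. Srebro and A. Shraibman, "Rank, trace-norm and max-norm," in *Proc. COLT*, 2005.

[8] L. Ding, D. Drusvyatskiy, M. Fazel, and Z. Harchaoui, "Flat minima generalize for low-rank matrix recovery," 2022, *arXiv:2203.03756*.

[9] K. Gatmiry et al., "The inductive bias of flatness regularization for deep matrix factorization," 2023, *arXiv:2306.13239*.

[10] "Label noise improves implicit regularization in linear networks for matrix sensing," 2026, *arXiv:2612.13581*.

[11] K. Wen, T. Ma, and Z. Li, "How does sharpness-aware minimization minimize sharpness?" 2022, *arXiv:2211.05729*.

[12] H. Chen et al., "Adversarial collaborative filtering for free," in *Proc. RecSys*, 2023.

[13] J. Zhang et al., "Taming the long tail: Efficient item-wise sharpness-aware minimization for LLM-based recommender systems," 2026, *arXiv:2603.12752*.

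[14] W. J. Maddox, G. Benton, and A. G. Wilson, "Rethinking parameter counting in deep models: Effective dimensionality revisited," 2020, *arXiv:2003.02139*.

[15] N. Shoham, L. Mor-Yosef, and H. Avron, "Flatness after all?" 2025, *arXiv:2506.17809*.

[16] H. Luo, M. Harandi, D. Phung, and T. Le, "Unveiling m-sharpness through the structure of stochastic gradient noise," in *Proc. NeurIPS*, 2025.

[17] J. Deng and J. Pang, "On the implicit flatness bias of sharpness-aware minimization: A linear stability analysis with quantitative hyperparameter bounds," 2026, *arXiv:2608.03197*.

[18] K. Wen, Z. Li, and T. Ma, "Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization," in *Proc. NeurIPS*, 2023.

[19] Y. Zhao, H. Zhang, and X. Hu, "Penalizing gradient norm for efficiently improving generalization in deep learning," in *Proc. ICML*, 2022.

[20] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

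[21] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *Proc. NIPS*, 2015.

[22] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[24] N. Linial, S. Mendelson, G. Schechtman, and A. Shraibman, "Complexity measures of sign matrices," *Combinatorica*, vol. 27, 2007.

[25] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.
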